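# Counting the Facets of Marginal Cones in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The facets of the marginal cone of a hierarchical log-linear model correspond to the minimal patterns of sampling zeros that prevent a positive MLE. For every fixed model we determine the logarithm of their number up to constant factors, provided each alphabet exceeds a constant depending on the model. The alphabet sizes are otherwise arbitrary, and the answer is a formula in minimum vertex cuts. For the no-three-factor model on $p\times q\times r$ tables, the logarithm has order $pr(1+\log(q/p))$ throughout the range $3\le p\le q\le r$. This disproves the collapsing conjecture of Eriksson, Fienberg, Rinaldo and Sullivant: when $p=q\ge3$, a facet can need exponentially many levels of the third variable, rather than $q$. An explicit counterexample has size $3\times5\times6$. We also show that, in an irreducible model with no variable common to all generators, every nonzero rational valid inequality is the restriction of a facet inequality of a larger table.

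## 1 Zero patterns and main results

A hierarchical model on a finite set $V$ is specified by an antichain $\mathcal C$ of subsets, called *generators*, whose union is $V$. Any subset of a generator is an *interaction*. In the interaction graph $G$, two variables are adjacent when they lie in a common generator. Variable $v$ has an alphabet $\mathcal I_v$ of size $n_v$. Put $\mathcal I_D=\prod_{v\in D}\mathcal I_v$, $n_D=|\mathcal I_D|$ and $\mathcal I=\mathcal I_V$, and let $\pi_D(x)=x_D$. We assume that no cell is a structural zero.

For $\Omega\subseteq\mathcal I$, let $L(\Omega)$ be the space of real functions on $\Omega$ of the form
$$f(x)=\sum_{C\in\mathcal C}\theta_C(x_C),$$
and let $K(\Omega)$ be the cone of its nonnegative members. The *marginal cone* consists of the $\mathcal C$-margins of nonnegative tables. Its dual is $K(\mathcal I)$, so its facets correspond to the extreme rays of $K(\mathcal I)$. We call a generator of such a ray a *facet function*, and write $N$ for the number of facets.

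A support admits a positive MLE exactly when it meets $\{f>0\}$ for every facet function $f$ [3, 4]. These $N$ conditions are the constraints of the support augmentation problem of Ferudun [2], extended to an arbitrary model. No shorter list of sets to be met will do, because the zero sets of facet functions are the maximal supports without an MLE. For a chordal graphical model the list has one entry per clique configuration. We determine how long it is in general.

A *separation* is a pair $(V_1,V_2)$ with union $V$ such that every generator lies in $V_1$ or in $V_2$. Its *size* is $n_{V_1\cap V_2}$. For distinct generators $C,D$, let $w(C,D)$ be the least size of a separation with $C\subseteq V_1$ and $D\subseteq V_2$. Equivalently, it is the least $n_X$ over sets $X$ meeting every path from $C$ to $D$ in $G$, one-vertex paths included. Thus $n_{C\cap D}\le w(C,D)\le\min\{n_C,n_D\}$. Define
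$$\psi(a,w)=w\Bigl(1+\log\frac aw\Bigr),\qquad \Phi_{\mathcal C}=\max_{C\ne D}\psi\bigl(n_C,w(C,D)\bigr).\tag{1}$$
On $0<w\le a$, the function $\psi$ is homogeneous of degree one and strictly increasing in each argument.

Two operations simplify a model. A variable lying in every generator can be deleted. If $(V_1,V_2)$ is a separation with $V_1,V_2\ne V$ and $V_1\cap V_2$ is an interaction, the model can be replaced by the two models induced on $V_1$ and $V_2$. A model on a nonempty set is *prime* if neither operation applies. Perform the operations in any order until none is possible, and call the resulting prime models the *cores*. The decomposable models are those with no cores.

**Theorem 1.** *Fix a hierarchical model $\mathcal C$.*

1. *There are positive constants $c_1,c_2,n_0$, depending only on $\mathcal C$, such that whenever every $n_v\ge n_0$,*
$$c_1\Bigl(\log n_V+\sum_{\mathcal D}\Phi_{\mathcal D}\Bigr)\le\log N\le c_2\Bigl(\log n_V+\sum_{\mathcal D}\Phi_{\mathcal D}\Bigr),\tag{2}$$
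*where $\mathcal D$ ranges over the cores. The upper bound needs only $n_v\ge2$.*

2. *If $\mathcal C$ is prime, then every nonzero rational-valued $f\in K(\mathcal I)$ is the restriction of a facet function of the same model with larger alphabets.*

Suppose the model is not decomposable and all alphabets have size $n\to\infty$. Let $\kappa$ be the largest number of vertex-disjoint paths between two distinct generators within a core. By Menger's theorem, (2) gives $\log N=\Theta(n^\kappa\log n)$ if a pair attaining $\kappa$ includes a generator with more than $\kappa$ variables, and $\log N=\Theta(n^\kappa)$ otherwise.

| Model | Order of the dimension | Order of $\log N$ |
|---|---|---|
| Edges of a cycle | $n^2$ | $n^2$ |
| All $t$-factor terms, $2\le t<\lvert V\rvert$ | $n^t$ | $n^t$ |
| $ABC,\ AD,\ BD,\ CD$ | $n^3$ | $n^2\log n$ |

For the no-three-factor model $AB,AC,BC$, the threshold $n_0$ can be taken to be three. Let $r^*(p,q)$ be the largest number of distinct slices $f(\cdot,\cdot,k)$ in a facet function of a $p\times q\times r$ table, over all $r$. The collapsing conjecture [3, Conjecture 13] asserts that, for $p\le q\le r$, every facet is obtained by collapsing to a $p\times q\times q$ table. It implies $r^*(p,q)\le q$.

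**Corollary 2** (Three-way tables). *For the no-three-factor model with $3\le p\le q\le r$,*
$$\log N=\Theta\bigl(pr(1+\log(q/p))\bigr),\qquad \binom{p+q-2}{p-1}^{c}\le r^*(p,q)\le\binom{p+q-2}{p-1},$$
*where $c>0$ and the implied constants are absolute.*

Section 2 collects standard facts, and Section 3 proves the upper bound. Section 4 shows how to impose a linear equation in any prime model, which proves part (2). Sections 5 and 6 use that construction for the lower bound. Section 7 treats three-way tables and gives the explicit counterexample.

### Relation to earlier work

Describing these zero patterns and facets is Question 7 of the AIM list [1]. Ferudun [2] studies the cheapest way to satisfy the conditions in chordal models and leaves nonchordal repair criteria open. Theorem 1 measures the length of the exact criterion and shows that its inequalities can contain arbitrary subtables.

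Eriksson, Fienberg, Rinaldo and Sullivant [3] found at least $\frac12(2^p-2)(2^q-2)(2^r-2)$ facets for the no-three-factor model, and counted the facets for $p=2$ using work of Vlach [5]. For $n\times n\times n$ tables, their bound and the Upper Bound Theorem place $\log N$ between orders $n$ and $n^2\log n$. Neither is the true order. Further small examples appear in [4]. We know of no earlier matching bounds for a prime model with all alphabets growing. General $0/1$-polytopes can have almost factorially many facets [12], so the upper bound needs the structure of margins.

Several ingredients are borrowed. Lemma 5 adapts the counting idea behind the $2^{O(n^2)}$ bound of Graham, Yao and Yao for the faces of the metric cone [6]. Splitting at a complete separator is in [3, Lemma 7], completing a separator is used in [8], and our uncrossing step is that of Gomory and Hu [7]. De Loera and Onn [9] proved universality for sets of three-way tables with prescribed margins. Theorem 1(2) is an analogue for facet inequalities, in every prime model. The planar configurations below belong to tropical convexity [10], and tropically rigid point configurations are studied in [11].

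## 2 Lifting and splitting

A *facial set* is the zero set $Z(f)$ of some $f\in K(\mathcal I)$. A nonzero $f\in K(\mathcal I)$ is a facet function exactly when every $g\in L(\mathcal I)$ vanishing on $Z(f)$ is a multiple of $f$. In particular, a facet function is either a multiple of a *margin indicator* $\mathbf 1[x_C=u]$, or its zero set projects onto $\mathcal I_C$ for every generator $C$.

Call $\Omega\subseteq\mathcal I$ *local* if it contains every cell $x$ such that $x_C\in\pi_C(\Omega)$ for all $C\in\mathcal C$. Subtables are local.

**Lemma 3** (Lifting). *If $\Omega$ is local, every generator of an extreme ray of $K(\Omega)$ is the restriction of a facet function.*

*Proof.* Extend the generator to a member of $L(\mathcal I)$ and add a large multiple of $\sum_C\mathbf 1[x_C\notin\pi_C(\Omega)]$. The result is a nonnegative extension, hence a sum of facet functions. By extremality their restrictions are nonnegative multiples of the generator, and one is nonzero. $\square$

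The definitions of $L$, $K$, $w$ and $\Phi$ make sense for any family $\mathcal A$ of sets with union $V$, whether or not it is an antichain. Put $\Phi_{\mathcal A}=0$ if there is only one member. For a separation $(V_1,V_2)$ with $X=V_1\cap V_2$, write
$$\mathcal A_i=\{A\in\mathcal A:A\subseteq V_i\}\cup\{X\}.$$

**Lemma 4** (Splitting). *Every nonnegative function of the model $\mathcal A$ is a sum $f_1(x_{V_1})+f_2(x_{V_2})$, where $f_i$ is a nonnegative function of the model $\mathcal A_i$.*

*Proof.* Group the terms as $g_1(x_{V_1})+g_2(x_{V_2})$. Let $h(x_X)$ be the minimum of $g_1$ over the variables in $V_1\setminus X$. Take $f_1=g_1-h$ and $f_2=g_2+h$. $\square$

If $X$ is an interaction, these lemmas give $\max\{N_1,N_2\}\le N\le N_1+N_2$ for the facet numbers of the two induced models. If $v$ lies in every generator, $K(\mathcal I)$ is a product of $n_v$ copies of the cone with $v$ deleted, so deletion divides $N$ by $n_v$. The model with no variables has $N=1$. Finally, $N\ge\dim L(\mathcal I)\ge\max_v n_v$. Theorem 1(1) therefore reduces to proving
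$$\log N=\Theta(\Phi_{\mathcal C})\quad\text{for prime }\mathcal C.\tag{3}$$

## 3 The upper bound

**Lemma 5** (Short supports). *Let $F\in\mathcal A$, $a=n_F$ and $d=\sum_{A\ne F}n_A$. At most $\binom{a+2d}{d}^{|\mathcal A|}$ facial sets project onto $\mathcal I_F$.*

*Proof.* Let $Z$ be such a set, and let $\mu(x)$ be the vector of margins of a single cell $x$. Choose one cell of $Z$ above each configuration of $F$. Their margin vectors are independent. Extend this choice to $T\subseteq Z$ whose vectors form a basis of the span of $\mu(Z)$. Then $|T|\le a+d$.

A function in $L(\mathcal I)$ vanishing on $T$ vanishes on $Z$. Hence $Z$ is the common zero set of those $f\in K(\mathcal I)$ with $\sum_{x\in T}f(x)=0$. This sum depends only on $f$ and the margins of $T$, so those margins determine $Z$.

The $F$-margin is the all-ones table plus a nonnegative integer table of total at most $d$. It has at most $\binom{a+d}{d}$ possible values. Each other margin has at most $d$ entries and total at most $a+d$, giving at most $\binom{a+2d}{d}$ values. $\square$

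Adjoining $F=\emptyset$ shows that the number of all facial sets is $\exp(O(\max_A n_A))$, with a constant depending only on $|V|$.

**Proposition 6.** *Let $B\ge\max\{1,\Phi_{\mathcal A}\}$. At most $e^{cB}$ facial sets project onto $\mathcal I_A$ for every $A\in\mathcal A$ with $n_A>B$. Here $c$ depends only on $|V|$.*

*Proof.* We use induction on $|V|$. Let $F$ be a member with the largest table. If $n_F\le B$, use the bound on all facial sets. Assume $n_F>B$. If $F$ is the only member, there is just one set to count. Otherwise let $F'$ have the largest table among the other members.

Suppose $w(F,F')=n_{F'}$. In Lemma 5 we have $n_{F'}\le d\le|\mathcal A|n_{F'}$, so
$$\log\binom{a+2d}{d}\le d\Bigl(1+\log\frac{a+2d}{d}\Bigr)\le3|\mathcal A|\,\psi(n_F,n_{F'})\le3|\mathcal A|B.$$

Suppose instead that $w(F,F')<n_{F'}$. Take a separation $(V_1,V_2)$ attaining $w(F,F')$. Its intersection $X$ contains neither $F$ nor $F'$, so both $V_i$ are proper subsets of $V$. Also $n_X\le\Phi_{\mathcal A}\le B$. By Lemma 4, every set being counted is the intersection of the preimages of facial sets for $\mathcal A_1$ and $\mathcal A_2$. These again project onto all member tables of size greater than $B$. Induction finishes the proof once we show $\Phi_{\mathcal A_i}\le\Phi_{\mathcal A}$.

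We treat $i=1$; the other case is symmetric. Define an injection $\mathcal A_1\to\mathcal A$ by $X^*=F'$ and $A^*=A$ otherwise. It does not decrease table sizes. By monotonicity of $\psi$, it suffices to prove
$$w_{\mathcal A_1}(A,E)\le w_{\mathcal A}(A^*,E^*)\qquad(A\ne E).$$
Let $(U_1,U_2)$ attain the right side. Interchanging $A$ and $E$ if necessary, assume $A\ne X$ and $F'\subseteq U_2$. Consider the separations
$$(V_1\cup U_1,\ V_2\cap U_2),\qquad(V_1\cap U_1,\ V_2\cup U_2).$$
Counting each variable shows that their sizes have product $n_X\,n_{U_1\cap U_2}$. The first separates $F$ from $F'$, so its size is at least $n_X$. The second therefore has size at most $n_{U_1\cap U_2}$. Restricted to $V_1$, it is a separation of $\mathcal A_1$ with $A$ on the first side and both $E$ and $X$ on the second. $\square$

For a prime model, apply the proposition with $B=\Phi_{\mathcal C}$. It counts all facets except the margin indicators. There are $\sum_Cn_C$ of those, and $\Phi_{\mathcal C}\ge1+\log n_C$ for every $C$. This proves the upper bound in (3), for all alphabets.

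## 4 Linear equations in a prime model

In Sections 4–6 the model is prime. We repeatedly use the following property.

> **(P)** For every interaction $X$, the set $V\setminus X$ is nonempty, is connected in $G$, and contains a neighbor of each $v\in X$.

The first two assertions follow from the definition of a prime model. The third is connectedness applied to $X\setminus\{v\}$. Each variable consequently lies in at least two generators and misses another. Thus $\mathcal C=\{C_0,\dots,C_{m-1}\}$ with $m\ge3$.

When alphabets are enlarged, we refer to *old* and *new* levels.

**Lemma 7** (Imposing an equation). *Let $\Omega\subseteq\mathcal I$ be local. Take cells $x_1,\dots,x_k\in\Omega$, not necessarily distinct, and signs $\sigma_1,\dots,\sigma_k$. There are a larger table $\mathcal I'$ and a set $S\subseteq\mathcal I'\setminus\mathcal I$ with the following properties.*

*(a) The set $\Omega\cup S$ is local.*

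*(b) For each $h$ and each generator $C$, there is a cell $x_h^C\in S$ agreeing with $x_h$ on $C$ and having new levels elsewhere. No other cell of $S$ has old levels throughout a generator.*

*(c) There are signs $\sigma(s)$, with $\sigma(x_h^C)=-\sigma_h$, such that every $f\in L(\Omega\cup S)$ satisfies*
$$\sum_h\sigma_hf(x_h)+\sum_{s\in S}\sigma(s)f(s)=0.$$

*(d) If $f\in L(\Omega)$ and $\sum_h\sigma_hf(x_h)=0$, then its extension by zero belongs to $L(\Omega\cup S)$.*

*Proof.* We encode the flags of a sphere as cells and attach the sphere to $\Omega$ at $k$ distant flags.

*The sphere.* Subdivide the boundary of the box $[0,(m+2)(k+1)]\times[0,1]^{m-1}$ into unit lattice cubes. A *flag* is a chain $\omega=(\omega_0\subset\dots\subset\omega_{m-1})$ of these cubes with $\dim\omega_i=i$. For each $i$, exactly one other flag $\omega^{(i)}$ differs from $\omega$ only in dimension $i$. Join the two by an edge of color $i$. This graph is dual to the barycentric subdivision of a sphere. It is therefore connected, and an orientation gives signs with $\sigma(\omega^{(i)})=-\sigma(\omega)$.

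The *position* of a flag is the first coordinate of its vertex. Flags sharing a cube have positions differing by at most one. For each $h$, choose a flag $\tau_h$ of position $(m+2)h$ and sign $\sigma_h$. Call these flags *ports*.

*The encoding.* Give variable $v$ the level
$$\omega[v]=(\omega_i:v\notin C_i).$$
This tuple is nonempty. Since the generators form an antichain, the variables of $C_i$ together record exactly the cubes $\omega_j$ with $j\ne i$.

The set of encoded flags is local. To see this, take a cell whose generator projections all come from flags. Adjacent variables outside $C_i$ record the same $i$-cube. By (P), all variables outside $C_i$ record a common cube $\omega_i$. A generator other than $C_i$ and $C_{i+1}$ records both $\omega_i$ and $\omega_{i+1}$, so $\omega_i\subset\omega_{i+1}$. The cell thus encodes a flag.

*The attachment.* Replace each level $\tau_h[v]$ by the old level $(x_h)_v$, and keep all other levels $\omega[v]$ as new levels. Write $\gamma(\omega)$ for the resulting cell. Then $\gamma(\tau_h)=x_h$. Let $S$ be the image of the flags that are not ports.

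A flag shares levels with at most one port. For $\omega\ne\tau_h$,
$$\{v:\omega[v]=\tau_h[v]\}=\bigcap\{C_i:\omega_i\ne(\tau_h)_i\}.\tag{4}$$
Hence the old coordinates of a cell of $S$ form an interaction. They include all of $C_i$ precisely when $\omega=\tau_h^{(i)}$ for some $h$. This proves (b).

Suppose $\gamma(\omega)$ and $\gamma(\omega')$ agree on a set $D$ containing a new coordinate. The two flags then share a cube. Ports sharing cubes with them have positions within three of each other, so at most one port is involved. It follows that
$$\omega[v]=\omega'[v]\quad\text{for all }v\in D.\tag{5}$$
In particular, $\gamma$ is injective away from the ports, and the signs transfer to $S$. In $\sum_\omega\sigma(\omega)f(\gamma(\omega))$, the $C_i$-terms cancel along edges of color $i$. This proves (c).

*Locality.* Let all generator projections of $x$ occur in $\Omega\cup S$. If $x$ has only old levels, (b) and locality of $\Omega$ give $x\in\Omega$. Otherwise let $W$ be a connected component, in $G$, of its new coordinates. For every generator meeting $W$, choose a flag supplying that projection. Two such generators sharing a variable of $W$ have flags sharing a cube. Since $W$ is connected, all the chosen positions lie within $m-1$ of each other. At most one port $\tau_h$ can share a cube with any chosen flag. If none does, choose $h$ arbitrarily.

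Let $\tilde x_v=x_v$ on $W$ and $\tilde x_v=\tau_h[v]$ elsewhere. If a generator meets $W$, its coordinates outside $W$ are old in $x$, so $\tilde x$ agrees there with the chosen flag. On every other generator $\tilde x$ agrees with $\tau_h$. Thus $\tilde x$ encodes a flag $\omega$. By (4), $V\setminus W$ is an interaction. By (P), each $v\notin W$ lies in a generator meeting $W$, which gives $x_v=(x_h)_v$. Therefore $x=\gamma(\omega)$, proving (a).

*Extension.* Write $f=\sum_C\theta_C$ on $\Omega$. Each edge of color $i$ determines a configuration of $C_i$. An edge at $\tau_h$ has the prescribed weight $\theta_{C_i}((x_h)_{C_i})$. By (b) and (5), the other edges determine distinct configurations containing new levels, so their weights can be chosen freely. We need the weights at every non-port flag to sum to zero.

Deleting the ports leaves the graph connected. Indeed, any two edges at a port lie on a cycle alternating their colors. All flags on that cycle share a cube with the port, because $m\ge3$, so the cycle contains no other port.

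In a connected bipartite graph, real edge weights realize any prescribed vertex sums of signed total zero: solve successively at the leaves of a spanning tree. Here the required sums have signed total $\sum_h\sigma_hf(x_h)=0$. This proves (d). $\square$

*Proof of Theorem 1(2).* Choose finitely many integer linear equations whose solution space in $\mathbb R^{\mathcal I}$ is the line through $f$. By repeating cells, write each with coefficients $\pm1$. Starting from $\Omega=\mathcal I$, apply Lemma 7 to the equations in turn, and let $S$ be the set of all added cells.

By (d), the extension of $f$ by zero lies in $K(\mathcal I\cup S)$. By (c), every member of that cone vanishing on $S$ is a multiple of it. It therefore generates an extreme ray. Apply (a) and Lemma 3. $\square$

## 5 Covering polyhedra and a rigid staircase

For a local subset $\Omega$ of a table $\mathcal J$, define
$$Q(\Omega)=\Bigl\{\theta\ge0:\ \sum_C\theta_C(x_C)\ge1\text{ for all }x\in\Omega\Bigr\},$$
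with one coordinate $\theta_C(u)$ for each generator $C$ and each $u\in\pi_C(\Omega)$. A bounded number of extra levels converts its vertices into facets.

**Proposition 8.** *There is a constant $c_0$, depending only on the prime model, such that $N$ is at least the number of vertices of $Q(\Omega)$ whenever $n_v\ge|\mathcal J_v|+c_0$ for all $v$.*

*Proof.* Giving weight one to configurations absent from $\Omega$ shows that $Q(\mathcal J)$ projects onto $Q(\Omega)$. Every vertex of the image is the image of a vertex. We may therefore assume $\Omega=\mathcal J$.

Take two opposite cells $z,o$ of a binary table. They form a local set because $G$ is connected. Apply Lemma 7 to $f(z)+f(o)=0$, and let $c_0$ be the largest resulting alphabet size. By (d), there is $g\in L(\{z,o\}\cup S)$ with $g(z)=-1$, $g(o)=1$ and $g|_S=0$.

Replace each level $z_v$ by the whole set $\mathcal J_v$. Let $\chi$ collapse these sets back to $z_v$, and put $\Gamma=\chi^{-1}(\{z,o\}\cup S)$. This set is local. The cells above $z$ form $\mathcal J$, and the cells above $z^C$ are indexed by $u\in\mathcal J_C$.

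Consider the face of $K(\Gamma)$ consisting of functions that vanish above $S\setminus\{z^C:C\in\mathcal C\}$. For $f$ in this face, put $t=f(o)$ and let $\theta_C(u)$ be its value at the cell indexed by $u$ above $z^C$. Given $x\in\mathcal J$, retain only the level $x_v$ from each $\mathcal J_v$. Applying (c) to this copy of the original table gives
$$f(x)=\sum_C\theta_C(x_C)-t.$$
Conversely, given any $(\theta,t)$, extend $\theta_C$ by zero outside $\mathcal J_C$. By (b), the function $t\,g\circ\chi+\sum_C\theta_C$ has these values and the required zeros. The face is thus linearly isomorphic to
$$\Bigl\{(\theta,t)\ge0:\ \sum_C\theta_C(x_C)\ge t\text{ for all }x\in\mathcal J\Bigr\}.$$
Distinct vertices of $Q(\mathcal J)$ give distinct extreme rays of this cone. Lemma 3 lifts them to distinct facets. $\square$

The logarithm in (1) requires weights that are forced to take many different values. The following three-way configuration supplies them. For $d=(d^1,d^2)\in\mathbb R^2$, use the convention $d^0=0$. Points $t_j,a_k\in\mathbb R^2$ define a nonnegative function
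$$f(i,j,k)=\max_{l\in\{0,1,2\}}(a_k-t_j)^l-(a_k-t_j)^i,\qquad i\in\{0,1,2\},\tag{6}$$
of the no-three-factor model. A general function of that model can be written
$$g(i,j,k)=H_{jk}+T_j^i-A_k^i,\qquad T_j,A_k\in\mathbb R^2.\tag{7}$$
Zeros of $g(\cdot,j,k)$ at $i=0,2$ force $A_k-T_j$ to be horizontal. Zeros at $i=0,1$ force it to be vertical, and zeros at $i=1,2$ force its coordinates to be equal.

**Lemma 9** (Staircase). *Let $\xi_j=(\lceil j/2\rceil,\lfloor j/2\rfloor)$ for $0\le j\le\ell$, and let $f$ be (6) with $t_j=a_j=\xi_j$. If (7) vanishes on $Z(f)$, then $A_j=T_j=T_0+\lambda\xi_j$ and $g=\lambda f$ for some real $\lambda$.*

*Proof.* The three zeros at $k=j$ give $A_j=T_j$. The two zeros at $k=j-1$ make the steps $T_j-T_{j-1}$ alternately horizontal and vertical. The two zeros at $k=j+2$ give consecutive steps the same signed length $\lambda$. Every line $f(\cdot,j,k)$ contains a zero, which then determines $H_{jk}$. $\square$

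## 6 The lower bound

*Proof of Theorem 1(1).* Only the lower bound in (3) remains. Put $n_0=c_0+3$ and $s_v=n_v/n_0\ge1$. In this section compute $w$ and $\Phi$ from the real sizes $s_v$, writing $s_D=\prod_{v\in D}s_v$. By monotonicity and homogeneity of $\psi$, this reduces $\Phi$ by a factor of at most $n_0^{|V|}$.

Choose $(F,F')$ attaining the maximum in (1). Then $F'$ maximizes $w(F,\cdot)$. Put
$$w=w(F,F'),\qquad\delta=\frac{\log(s_F/w)}{|V|}.$$
We have $\Phi\le|V|w(1+\delta)$ and $3s_v+c_0\le n_v$. By Proposition 8, it suffices to construct a local $\Omega$, with alphabets of sizes at most $3s_v$, such that $Q(\Omega)$ has at least $e^{cw(1+\delta)}$ vertices for a constant $c>0$ depending only on the model.

*Labels from a flow.* Let $\mathcal P$ be the set of paths that meet $F$ exactly in their first vertex and $F'$ exactly in their last. Give vertex $v$ capacity $\log s_v$. By the max-flow min-cut theorem, a maximum flow $(\alpha_P)_{P\in\mathcal P}$ has value $\log w$. For any such flow, define
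$$\Lambda=\prod_{P\in\mathcal P}\{1,\dots,\lfloor e^{\alpha_P}\rfloor\},\qquad|\Lambda|\ge2^{-|\mathcal P|}w.$$
For a label $u\in\Lambda$, put $u_v=(u_P:v\in P)$. This takes at most $s_v$ values. The cells $(u_v)_{v\in V}$ form a local set, since consecutive vertices of a path lie in a common generator. Their projection to either $F$ or $F'$ determines $u$.

If $e^\delta<3$, take this set as $\Omega$. For each $u$, give weight one to either its $F$-projection or its $F'$-projection, and set all other weights to zero. These are $2^{|\Lambda|}$ vertices, which is enough. From now on assume $e^\delta\ge3$.

*Two variables for the staircase.* Call $y\in F$ *free* if some maximum flow leaves at least $\delta$ of its capacity unused. The total unused capacity on $F$ is $|V|\delta$, so a free variable exists. Choose one lying in as few generators as possible, and use a corresponding flow to define $\Lambda$. We have $y\notin F'$, since otherwise the one-vertex path at $y$ could carry more flow.

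By (P), there is a generator $C\ne F$ containing $y$. Since $s_{F\cap C}\le w(F,C)\le w$, some $y'\in F\setminus C$ has $s_{y'}\ge e^\delta$.

We claim that some generator $D$ contains $y'$ but not $y$. Otherwise $y'\notin F'$, and every path starting at $y'$ can be made to start at $y$ instead. Reroute $\delta$ units of the flow from $y'$ in this way, or all of it if there is less. Then $y'$ is free and lies in strictly fewer generators than $y$, a contradiction.

Thus $F,C,D$ are distinct, and
$$y,y'\in F,\qquad y\in C\setminus(D\cup F'),\qquad y'\in D\setminus C.\tag{8}$$
It is possible that $D=F'$.

*The cells.* Let $M=\lfloor(e^\delta-1)/2\rfloor\ge1$. For $u\in\Lambda$ and $0\le j,k\le2M$, define three cells.

- $x^0(u,j)$ has level $(0,u_y,j)$ at $y$ and level $(0,u_v)$ at every other $v$.
- $x^1(u,j,k)$ agrees with $x^0(u,j)$ on $C$. It has level $(1,k)$ at $y'$ and level $(1)$ at the other variables outside $C$.
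- $x^2(u,j,k)$ agrees with $x^1(u,j,k)$ on $F$ and has level $(2)$ outside $F$.

Let $\Omega$ consist of all these cells. The alphabet sizes are at most $s_y$ at $y$, at most $2s_{y'}$ at $y'$, and at most $s_v+2$ elsewhere. Call the first entry of a level its *type*. Comparing types shows that cells $x^0$ and $x^1$ can share a generator projection only on $C$. Cells $x^1$ and $x^2$ can share one only on $F$, and cells $x^0$ and $x^2$ share none.

To check locality, let all generator projections of $x$ occur in $\Omega$. If $x$ has a level of type two, every generator containing that variable has the types of $x^2$. By (P), these types propagate through $V\setminus F$ and then onto $F$. The $F$-projection identifies $x$ as a cell $x^2$. If type one occurs but type two does not, the same argument on $V\setminus C$ identifies $x$ as a cell $x^1$. If only type zero occurs, the labels agree along every path, so $x$ is a cell $x^0$.

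*The vertices.* For a fixed $u$, name the weights on the projections of these cells as follows, where $i=1,2$.

| Cell | On $F$ | On $C$ | On a third generator |
|---|---|---|---|
| $x^0(u,j)$ | $h_j$ | $t_j^1$ | $\rho$, on $F'$ |
| $x^i(u,j,k)$ | $H_{jk}$ | $t_j^i$ | $1-a_k^i$, on $D$ |

The shared names and omitted indices follow from (8) and the comparison of types. Set all other weights to zero. The covering constraints become
$$H_{jk}+t_j^i-a_k^i\ge0\quad(i=1,2),\qquad h_j+\rho+t_j^1\ge1.\tag{9}$$
The weights $h_j$ and $\rho$ belong to the label $u$ alone. The weights $t,a,H$ may be shared by several labels, and will receive values independent of $u$.

For an arbitrary function $\varphi:\Lambda\to\{0,\dots,M\}$, put
$$t_j=a_j=\frac{\xi_j}{M},\qquad H_{jk}=\max\{0,\ a_k^1-t_j^1,\ a_k^2-t_j^2\},$$
$$\rho=1-\frac{\varphi(u)}M,\qquad h_j=\max\Bigl\{0,\ \frac{\varphi(u)}M-t_j^1\Bigr\}.$$
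All weights are nonnegative and (9) holds.

The tight constraints determine this point. The tight inequalities among $H_{jk}\ge0$ and the first family in (9) are exactly the zeros in Lemma 9. The equations $t_0=(0,0)$ and $a_{2M}=(1,1)$ are tight nonnegativity constraints, and they fix the translation and scale. So $t,a,H$ are determined. At $j=2\varphi(u)$, both $h_j\ge0$ and the last inequality in (9) are tight, which determines $\rho$. For every other $j$ at least one of the two is tight, which determines $h_j$.

We obtain $(M+1)^{|\Lambda|}$ distinct vertices. Since $M+1\ge\max\{2,e^\delta/3\}$, we have $\log(M+1)\ge(1+\delta)/5$. This proves the required bound. $\square$

## 7 Three-way tables and a $3\times5\times6$ example

*Proof of Corollary 2.* The model is prime, and (1) gives $\Phi=\psi(qr,pr)=pr(1+\log(q/p))$. Section 3 gives the upper bound on $\log N$, and Section 6 gives the lower bound when $p\ge n_0$.

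For $3\le p<n_0$, take the staircase function $f$ with $\ell=q-1$. For each surjection $\chi:\{1,\dots,r\}\to\{0,\dots,q-1\}$, consider $f(i,j,\chi(k))$. Its zeros force $A_k=T_{\chi(k)}$ in (7), so Lemma 9 makes it a facet function of the $3\times q\times r$ table. Its all-zero lines determine $\chi$. There are at least $q!\,q^{r-q}\ge q^{r/2}$ surjections. Lemma 3 gives $\log N\ge\frac r2\log q\ge\Phi/(2n_0)$.

Next we bound $r^*$ from above. A margin indicator has at most two distinct slices. Write any other facet function as $f=\theta_{ij}+\alpha_{ik}+\beta_{jk}$. The zeros of each slice form a bipartite graph on its $p$ rows and $q$ columns, without isolated vertices. This graph is connected. Otherwise let a component have row set $R$ and column set $R'$. The function equal to $\mathbf 1[i\in R]-\mathbf 1[j\in R']$ on that slice and zero elsewhere lies in $L$, vanishes on $Z(f)$, and takes both signs. This contradicts extremality.

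Distinct slices therefore give distinct maximal cells of the regular subdivision of $\Delta_{p-1}\times\Delta_{q-1}$ with heights $\theta_{ij}$; see [10]. This product of simplices has normalized volume $\binom{p+q-2}{p-1}$, and each maximal cell has normalized volume at least one. This proves the upper bound on $r^*$.

Finally, identifying equal slices of a facet function gives a facet function with at most $r^*$ slices. Hence
$$N(p,q,r)\le(r^*)^r\sum_{r'\le r^*}N(p,q,r').$$
Take logarithms, divide by $r$ and let $r\to\infty$. The first assertion of the corollary bounds $\log r^*$ below by a constant times $p(1+\log(q/p))$. Since $\binom{p+q-2}{p-1}\le(2eq/p)^p$, the lower bound follows. $\square$

The conjecture already fails just beyond the sizes computed in [3]. In (6), take
$$t_1,\dots,t_5=(1,0),\ (0,1),\ (-1,-1),\ (-1,0),\ (0,-1),$$
with $a_k=t_k$ for $k\le5$ and $a_6=(0,0)$. Each entry below lists the three values $f(0,j,k)$, $f(1,j,k)$, $f(2,j,k)$.
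$$\begin{array}{c|cccccc}
j\backslash k&1&2&3&4&5&6\\\hline
1&000&120&021&020&011&010\\
2&102&000&012&011&002&001\\
3&201&210&000&110&101&100\\
4&202&100&001&000&102&101\\
5&100&220&010&120&000&110
\end{array}$$

Let (7) vanish at these zeros, and translate all points so that $A_6=0$. The diagonal gives $A_k=T_k$ for $k\le5$. The last column gives
$$T_1=(\alpha,0),\qquad T_2=(0,\beta),\qquad T_3=(-\lambda,-\lambda).$$
Entries $(1,4)$ and $(4,3)$ give $T_4=(-\lambda,0)$. Entries $(2,5)$ and $(5,3)$ give $T_5=(0,-\lambda)$. Entries $(4,2)$ and $(5,1)$ then give $\beta=\lambda$ and $\alpha=\lambda$. Every entry contains a zero, so $g=\lambda f$.

Thus $f$ is a facet function. Its six slices differ already in the first row, so it cannot be obtained by collapsing to a $3\times5\times5$ table.

## 8 Checks and remaining questions

The proofs use no computer calculation. As a check on the example, the $3\times5\times6$ marginal cone has dimension $50$, and the displayed function has $49$ zeros, the least number possible for a facet.

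Some restriction on the alphabets is necessary for the lower bound in (2). A $2\times q\times r$ table has exactly $(2^q-2)(2^r-2)+2(q+r)+qr$ facets [3]. For $q\le r$ the logarithm has order $r$, whereas $\Phi$ has order $r\log q$. We do not know whether $n_0=3$ works for every model, or what replaces (1) when some variables stay binary.

Our constants depend on the model, so Theorem 1 gives no estimate when the number of variables grows. For $n\times n\times n$ tables, it remains to decide whether $n^{-2}\log N$ converges. The exact value of $r^*(p,q)$ is also open.
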